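# Logarithmic Integrality Gaps for the $(k,\lambda)$-Subgraph Problem with $\lambda\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khani and Salavatipour gave an $O(\log n)$-approximation for finding a minimum cost 2-edge-connected subgraph with at least $k$ terminals. They round an LP in two steps: a bucketing step finds subgraphs of low cost per terminal, and a pruning step cuts these down to the right size. We show that for connectivity $\lambda\ge3$, on the natural extension of their LP, each step must lose a factor $\Omega(\log n)$. This holds even if only the counted terminals need $\lambda$ edge-disjoint paths to the root.

First, for every $\lambda\ge3$ the integrality gap for cost per terminal is $\Theta(\log n)$, and the lower bound holds on multigraphs of treewidth two. The gap is still $\Omega(\log n/\log(t+2))$ after $t$ rounds of Sherali–Adams and $\Omega(\log n/\log(t+\log n))$ after $t$ rounds of Lasserre, even if a bound on the cost is lifted with the other constraints. Second, for fixed $\lambda\ge3$ and $\delta>0$, the gap for $k$ terminals is $\Omega(\log n)$ after $n^{1/2-\delta}$ rounds of Lasserre, when the cost appears only as the objective. These are unconditional lower bounds on relaxations. They are not hardness results, and they do not apply to $\lambda=2$.

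## 1 Introduction

We study how far the LP rounding of Khani and Salavatipour [10] for the $(k,2)$-subgraph problem can be pushed. The input is an undirected multigraph $G=(V,E)$ on $n$ vertices with costs $c:E\to\mathbb R_{\ge0}$, a root $r$, terminals $T\subseteq V-\{r\}$, and integers $k,\lambda\ge1$. Each edge may be bought at most once. Logarithms are in base 2. We begin with the problems and their relaxations.

**$(k,\lambda)$-Subgraph and its Steiner version:** The rooted $(k,\lambda)$-subgraph problem asks for a cheapest $\lambda$-edge-connected subgraph containing $r$ and at least $k$ terminals. We say that a subgraph $H$ *serves* a terminal $v$ if $H$ has $\lambda$ edge-disjoint paths from $v$ to $r$. The *Steiner version* only asks that $H$ serve $k$ terminals. The *density* of $H$ is its cost divided by the number of terminals it serves.

We prove our lower bounds for the Steiner version, so they hold for both problems. In all our instances $G$ is $\lambda$-edge-connected and $T=V-\{r\}$.

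**The relaxation:** Let $\delta(U)$ denote the set of edges leaving $U$. For $\lambda=2$ the following is the relaxation LP-k2EC of [10], except that we do not count the root as a terminal.

$$
\begin{array}{lll}
\textbf{LP-k}\lambda\textbf{EC}\qquad\min\ c\cdot x & & \\
x(\delta(U)\setminus Q)\ \ge\ (\lambda-|Q|)\,y_v & U\subseteq V-\{r\},\ v\in U\cap T,\ Q\subseteq\delta(U),\ |Q|<\lambda & (1)\\
\sum_{v\in T}y_v\ \ge\ k & & (2)\\
0\le x_e,\,y_v\le 1 & e\in E,\ v\in T &
\end{array}
$$

This LP has a trivial gap, since it can buy a tiny fraction of a large, distant cluster. For this reason the algorithm of [10] guesses the optimum and deletes every vertex that is too expensive to serve on its own. Let $D$ be the largest cost of optimally serving a single vertex. In our examples $D$ is at most the bound we prove on the value of the relaxation, so this preprocessing does not help.

A guess $B$ can also be used more aggressively, by adding the constraint
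$$c\cdot x\le B\tag{3}$$
and then applying the Sherali–Adams [17] or Lasserre [13] hierarchy to the whole system. Level $0$ of either hierarchy is the LP itself.

**Related Work:** For $\lambda=1$ the problem is $k$-MST, which has a 2-approximation [5]. That result rests on the prize-collecting algorithm of Goemans and Williamson [6], which preserves Lagrangian multipliers.

Lau et al. [14] introduced the $(k,\lambda)$-subgraph problem. They gave an $O(\log n\log k)$-approximation for $\lambda=2$ and related the case of unbounded $\lambda$ to densest $k$-subgraph. Chekuri and Korula [2] obtained the same ratio for 2-node-connectivity, and pointed out that the Lagrangian property behind $k$-MST was not known for higher connectivity. Khani and Salavatipour [10] reached $O(\log n)$ for $\lambda=2$. They combined the pruning of [14] with the bucketing that Bateni and Chuzhoy [1] used for directed $k$-tour. For directed $k$-tour the logarithmic loss has recently been removed [3]. With metric costs there is a constant ratio for every $\lambda$ [16].

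Hajiaghayi et al. [8] gave an LP-based constant factor for prize-collecting Steiner networks with arbitrary requirements, but that guarantee does not preserve multipliers. The closest lower bound we know is due to Könemann et al. [11]. They showed that a multiplier-preserving algorithm for prize-collecting Steiner forest has factor at least $4$ against the natural LP.

**Our results:** Our first theorem concerns the bucketing step.

**Theorem 1** *Let $\lambda\ge3$, $t\ge0$ and $h\ge1$ be integers. For each of the two hierarchies there is an instance of treewidth two with $n\ge 2^h$ vertices, and a budget $B\ge D$ with $k=hB/80$, such that:*

- *every subgraph that serves $\sigma$ terminals costs at least $\sigma$;*
- *level $t$ of the hierarchy, applied to (1), (2) and (3), is feasible.*

*We have $\log n=O(h\log(t+2))$ for Sherali–Adams and $\log n=O(h\log(t+h+1))$ for Lasserre. The hidden constants are absolute.*

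Thus the gap is $\Omega(\log n/\log(t+2))$ for Sherali–Adams and $\Omega(\log n/\log(t+\log n))$ for Lasserre. This holds for density as well as for $k$ terminals. In particular, $n^{o(1)}$ rounds cannot make the gap constant. For the LP itself the bound on density is tight.

**Corollary 1** *Let $\lambda\ge3$, and consider instances with at most $n$ vertices.*

*(a) The worst ratio between the minimum density of a subgraph and $c\cdot x/\sum_v y_v$, over all $(x,y)$ satisfying (1), is $\Theta(\log n)$.*

*(b) Given penalties $\pi_v\ge 0$, let $\mathrm{LP}_\pi$ be the minimum of $c\cdot x+\sum_v\pi_v(1-y_v)$ subject to (1). If every instance has a subgraph $H$ with $c(H)+\beta\sum_{v\text{ not served}}\pi_v\le\beta\cdot\mathrm{LP}_\pi$, then $\beta=\Omega(\log n)$.*

Part (b) says that the Lagrangian property behind $k$-MST fails for this LP at every $\lambda\ge3$.

Our second theorem concerns pruning. For $\lambda=2$, a solution of density $\rho$ with at least $k$ terminals can be turned into one with at least $k$ terminals and cost $O(\rho k+D)$ [14, 10]. This also fails for $\lambda\ge3$, and the resulting gap survives polynomially many rounds.

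**Theorem 2** *Fix $\lambda\ge3$ and $0<\delta<1/2$. There are arbitrarily large instances with $D\le\lambda k$ such that:*

- *some $\lambda$-edge-connected subgraph containing $r$ has more than $k$ terminals and density at most $2\lambda$;*
- *some level $t\ge n^{1/2-\delta}$ of the Lasserre hierarchy, applied to (1) and (2), has value at most $6\lambda k$;*
- *every subgraph that serves $k$ terminals costs $\Omega(\delta k\log n)$.*

Unlike Theorem 1, Theorem 2 does not allow (3) to be lifted.

The Lasserre solutions rely on the weakness of that hierarchy on knapsack constraints, which was studied in [7, 12]. We use the symmetrization of Minsky and Papert [15] and interpolation at perfect squares, as in Špalek's dual polynomial for OR [18]. The local sparsity of random graphs used in Section 3 is a standard first moment fact.

## 2 Subgraphs of Minimum Density

This section proves Theorem 1 and Corollary 1. We first describe the form of our lifted solutions.

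Each solution consists of the moments of a random $0/1$ vector $(x,y)$, whose outcomes may be infeasible. The moment matrices of such a vector are positive semidefinite, so only the constraints need checking.

- The moments are feasible for level $t$ of **Sherali–Adams** if every constraint holds in conditional expectation, given any event of positive probability that fixes at most $t$ coordinates.
- For random variables $g,g'$, write $g\succeq g'$ if $\mathbb E[q^2(g-g')]\ge0$ for every polynomial $q=q(x,y)$ of degree at most $t$. The moments are feasible for level $t$ of **Lasserre** if every constraint holds with $\succeq$ in place of $\ge$.

The relation $\succeq$ is transitive, is preserved by nonnegative combinations, and follows from a pointwise inequality.

For any $0/1$ vector, checking $y_v=0$ and $y_v=1$ separately gives
$$x(\delta(U)\setminus Q)-(\lambda-|Q|)\,y_v\ \ge\ y_v\bigl(x(\delta(U))-\lambda\bigr).\tag{4}$$
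So to verify (1) it suffices to work with the right-hand side of (4).

**The instance.** Let $b=\lfloor\lambda/3\rfloor$, so that $\lambda/5\le b\le\lambda/3$. Let $M\ge\max(5,t+1)$ be an integer to be chosen later.

Take a complete $M$-ary tree of height $h$. Replace each tree edge by a bundle of $b$ parallel *free* edges, of cost $0$. Join each leaf to the root $r$, which lies outside the tree, by $2\lambda$ parallel *paid* edges of cost $3/\lambda$ each. The paid edges at one leaf cost $6$ in total.

The graph $G$ consists of $N=2(t+1)M^h$ copies of this structure, sharing only $r$. Set
$$k=Nh/2,\qquad B=40N.$$

Deleting $r$ leaves a forest with parallel edges, so $G$ has treewidth two. Since $Mb\ge\lambda$, every tree vertex has $\lambda$ edge-disjoint paths to $r$ through its own subtree, and these use $\lambda$ paid edges. Hence $G$ is $\lambda$-edge-connected and $D=3$. Also $2^h\le n\le1+2NM^h\le M^{2h+2}$.

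The case $\lambda=3$ shows the idea. Every served terminal forces a new branch, and hence a new paid edge. The LP can instead give value $M^{-j}$ to each terminal at depth $j$. It then collects one terminal at every depth while paying for a single leaf.

For a tree vertex $v$, let $E_v$ consist of the free edges inside the subtree of $v$ and the paid edges at the leaves of that subtree.

**Lemma 1** *A subgraph $H$ of $G$ that serves $\sigma$ terminals costs at least $\sigma$.*

**Proof.** For a tree vertex $v$, define:

- $p(v)$, the number of paid edges in $H\cap E_v$;
- $\sigma(v)$, the number of terminals in the subtree of $v$ that $H$ serves;
- $F(v)$, the maximum number of edge-disjoint $v$–$r$ paths in $H\cap E_v$;
- $f(v)=\min(b,F(v))$.

We prove by induction on the height of $v$ that
$$p(v)\ \ge\ f(v)+\tfrac{\lambda}{3}\,\sigma(v).\tag{5}$$

If $v$ is a leaf then $p(v)=F(v)$. Otherwise, a simple $v$–$r$ path in $E_v$ crosses the bundle to some child $u$ and then stays in $E_u$. Thus $F(v)\le\sum_u f(u)$, where $u$ ranges over the children of $v$. Using (5) for the children, in both cases we get
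$$p(v)\ \ge\ F(v)+\tfrac{\lambda}{3}\sum_u\sigma(u).$$
If $v$ is not served, this gives (5).

If $v$ is served, take its $\lambda$ paths to be simple. At most $b$ of them start on the bundle to its parent, and the others lie in $E_v$. So $F(v)\ge\lambda-b$ and $F(v)-f(v)\ge\lambda-2b\ge\lambda/3$. This again gives (5).

Summing (5) over the top vertices of the $N$ trees and multiplying by $3/\lambda$ proves the lemma. ■

Both lifted solutions come from the branching process in Figure 1, with different offspring distributions.

> **Random solution**
>
> **Input:** a distribution $\mathcal D$ on the subsets of $\{1,\dots,M\}$
>
> 1. Every internal tree vertex $v$ independently draws a set $S_v$ of its children from $\mathcal D$.
> 2. The top vertex of each tree is *active*. A child $u$ of $v$ is active if $v$ is active and $u\in S_v$.
> 3. Set $y_v=1$ exactly for the active vertices.
> 4. Set $x_e=1$ exactly for the free edges and for the paid edges at active leaves.

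Figure 1: The random vector $(x,y)$

**Lemma 2** *Let $M=2t+10$, and let $\mathcal D$ include each child independently with probability $1/M$. Then the moments of $(x,y)$ are feasible for level $t$ of Sherali–Adams applied to (1), (2) and (3).*

**Proof.** We may view the process as tossing one independent coin at each tree vertex other than the top ones. Let $\mathcal A$ be an event of positive probability that fixes at most $t$ coordinates.

*Constraint (1).* By (4), it suffices to show that the capacities $\bar x=\mathbb E[x\mid\mathcal A,\ y_v=1]$ support a $v$–$r$ flow of value $\lambda$, whenever this event has positive probability. This is clear if $v$ is a leaf, so let $v$ have height $d\ge1$.

Call a child $u$ of $v$ *untouched* if $\mathcal A$ fixes no $y$-coordinate in the subtree of $u$ and no paid edge of $E_u$. At least $M/2$ children are untouched. The conditioning does not involve the coins in the subtree of an untouched child, including that child's own coin. So each leaf there is active with conditional probability $M^{-d}$.

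Send $2\lambda/M$ units to each of $M/2$ untouched children, and split the flow evenly on the way down. Each free bundle carries at most $2\lambda/M\le\lambda/5\le b$. Each leaf that is reached receives $2\lambda M^{-d}$, which is the total capacity of its paid edges. So the flow is feasible.

*Constraints (2) and (3).* Without conditioning, a tree has $h+1$ active vertices in expectation and has expected cost $6$. The event $\mathcal A$ involves at most $t$ trees, and each tree costs at most $6M^h$. Therefore
$$\mathbb E\Bigl[\sum_v y_v\Bigm|\mathcal A\Bigr]\ge(N-t)(h+1)\ge k,\qquad \mathbb E[c\cdot x\mid\mathcal A]\le6N+6tM^h\le B.\qquad■$$

For Lasserre we need an offspring distribution with a heavy tail. The tail prevents a polynomial of low degree from concentrating on the event that a vertex has no active child. The next lemma supplies such a distribution and is proved in Appendix A.

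**Lemma 3** *Let $\kappa>0$ be real, and let $R>\kappa$ and $K\ge1$ be integers. There is a random variable $Z$ with values in $\{0\}\cup\{R(1+Kj^2):0\le j\le t\}$ such that $\mathbb E[Z]\le\kappa\exp(12/K)$ and*
$$\mathbb E\bigl[(Z-\kappa)P(Z)^2\bigr]\ge0$$
*for every univariate polynomial $P$ of degree at most $t$.*

We use it in the following form.

**Lemma 4** *Let $Z$ be as in Lemma 3 and let $M=R(1+Kt^2)$. Suppose the non-constant coordinates of a random vector are divided into $M$ blocks, and a uniformly random set $S$ of $Z$ blocks is chosen. Suppose block $i$ is all zero if $i\notin S$ and equals $\eta_i$ if $i\in S$, where $(\eta_1,\dots,\eta_M)$ is independent of $S$. Then $Z\succeq\kappa$.*

**Proof.** Let $q$ have degree at most $t$, and consider a monomial of $q$ that involves $s\le t$ blocks. Given $Z=z$, its expectation is a constant times
$$\frac{z(z-1)\cdots(z-s+1)}{M(M-1)\cdots(M-s+1)}.$$
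Hence $\mathbb E[q\mid Z=z]=P(z)$ for a polynomial $P$ of degree at most $t$.

When $Z=0$ the vector is fixed, so $q=P(0)$. Every other value $z$ of $Z$ exceeds $\kappa$, and $\mathbb E[q^2\mid Z=z]\ge P(z)^2$. Therefore $\mathbb E[(Z-\kappa)q^2]\ge\mathbb E[(Z-\kappa)P(Z)^2]\ge0$. ■

Now take $\kappa=1$, $R=5$, $K=12h$ and $M=5(1+12ht^2)$. Let $\mathcal D$ draw $Z$ and then a uniformly random set of $Z$ children.

**Lemma 5** *Let $v$ have height $d$, and consider the coordinates of its subtree and of $E_v$, conditioned on $v$ being active. Let $U$ contain $v$ but not $r$. Put $W_v=x(\delta(U)\cap E_v)$, and let $Y_v$ be the number of active vertices in the subtree of $v$. Then $W_v\succeq\lambda$ and $Y_v\succeq d+1$.*

**Proof.** We use induction on $d$. For a leaf, $W_v=2\lambda$ and $Y_v=1$.

Let $d\ge1$ and $Z=|S_v|$. Lemma 4, with one block for the subtree of each child, gives $Z\succeq1$.

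Consider a child $u$. Fix $S_v$ and all the draws in the subtrees of the other children. A polynomial of degree at most $t$ then becomes a polynomial of degree at most $t$ in the coordinates belonging to $u$. If $u\in S_v$, the induction hypothesis applies to it. If $u\notin S_v$, then $y_u=0$. Averaging over what we fixed gives
$$Y_u\succeq d\,y_u,\qquad\text{and}\qquad W_u\succeq\lambda y_u\ \text{ if }u\in U.$$
The first relation yields $Y_v=1+\sum_uY_u\succeq1+dZ\succeq d+1$.

For $W_v$, let $J$ be the set of children outside $U$. The bundle from $v$ to each of them lies in $\delta(U)$, so
$$W_v\ \ge\ b|J|+\sum_{u\notin J}W_u\ \succeq\ \lambda\Bigl(\frac{|J|}{5}+\sum_{u\notin J}y_u\Bigr).$$
If $|J|\ge5$ we are done. Otherwise, since $Z$ is either $0$ or at least $5$, we have pointwise
$$\sum_{u\notin J}y_u\ \ge\ \max(0,Z-|J|)\ \ge\ \Bigl(1-\frac{|J|}{5}\Bigr)Z.$$
Now $Z\succeq1$ gives $W_v\succeq\lambda$. ■

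**Lemma 6** *With this choice of $M$ and $\mathcal D$, the moments of $(x,y)$ are feasible for level $t$ of Lasserre applied to (1), (2) and (3).*

**Proof.** *Constraint (1).* Fix the draws of all vertices outside the subtree of $v$. They determine $y_v$ and every coordinate that does not belong to that subtree or to $E_v$. If $y_v=1$, we apply Lemma 5. Averaging gives $y_v(x(\delta(U))-\lambda)\succeq0$, which suffices by (4).

*Constraint (2).* Apply Lemma 5 to the top vertex of each tree, with the other trees fixed. Summing gives $\sum_vy_v\succeq N(h+1)\ge k$.

*Constraint (3).* Let $C_a$ be the cost of tree $a$. Then $0\le C_a\le6M^h$ and
$$\mathbb E[C_a]=6\,(\mathbb E[Z])^h\le6\exp(1)<17.$$
Let $q$ have degree at most $t$. Let $q_a$ be its average over the draws in tree $a$, and put $\Delta_a=q-q_a$. Then $q_a$ is independent of $C_a$, and $\mathbb E[q_a^2]\le\mathbb E[q^2]$. Since $q^2\le2q_a^2+2\Delta_a^2$,
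$$\mathbb E[q^2C_a]\ \le\ 34\,\mathbb E[q^2]+12M^h\,\mathbb E[\Delta_a^2].$$

The trees are independent, so $q$ has an orthogonal decomposition $q=\sum_Iq^{I}$ over sets $I$ of trees, with $\Delta_a=\sum_{I\ni a}q^{I}$ (see [4]). Each monomial of $q$ depends on at most $t$ trees, so $q^I=0$ for $|I|>t$. Hence $\sum_a\mathbb E[\Delta_a^2]\le t\,\mathbb E[q^2]$. Summing over $a$ gives
$$\mathbb E[q^2\,c\cdot x]\ \le\ (34N+12tM^h)\,\mathbb E[q^2]\ \le\ B\,\mathbb E[q^2].\qquad■$$

Lemmas 1, 2 and 6, together with $2^h\le n\le M^{2h+2}$, prove Theorem 1.

**Proof of Corollary 1.** Apply Theorem 1 for Sherali–Adams with $t=0$ and the largest $h$ for which the instance has at most $n$ vertices. Then $h=\Omega(\log n)$. We obtain a point $(x,y)$ satisfying (1) with $c\cdot x\le B$ and $\sum_vy_v\ge k$. Every subgraph has density at least $1$, while $B/k=80/h$. This is the lower bound in (a).

For (b), give every terminal the penalty $1/\beta$. If $H$ is the promised subgraph and serves $\sigma$ terminals, then
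$$|T|\ \le\ c(H)+|T|-\sigma\ \le\ \beta\cdot\mathrm{LP}_\pi\ \le\ \beta B+|T|-k.$$
So $\beta\ge k/B=h/80$.

The upper bound in (a) is the bucketing argument of [14, 10], which works for any $\lambda$. Number the terminals so that $y_1\ge y_2\ge\cdots$. Since $\sum_{i\le n}1/i\le1+\ln n$, some $i$ has $i\,y_i\ge\sum_vy_v/(1+\ln n)$. Put $\hat x_e=\min(1,x_e/y_i)$.

Let $U$ contain one of the first $i$ terminals but not $r$, and let $Q=\{e\in\delta(U):x_e>y_i\}$. If $|Q|\ge\lambda$ then $\hat x(\delta(U))\ge\lambda$. If $|Q|<\lambda$, the same inequality follows from (1).

Jain [9] showed that a vector in $[0,1]^E$ meeting such cut requirements can be rounded to a subgraph meeting them, at no more than twice the cost. So the first $i$ terminals can be served at cost $2c\cdot x/y_i$. The density is then at most $2(1+\ln n)\,c\cdot x/\sum_vy_v$. ■

## 3 $\Omega(\log n)$ gap for $k$ terminals after polynomially many rounds

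This section proves Theorem 2. We use a graph that is cheap to buy as a whole but in which every small subgraph is almost a forest. The following lemma is proved in Appendix A.

**Lemma 7** *For every large enough $m$ there is a 4-edge-connected multigraph $\Gamma$ with $m$ vertices and $2m$ edges in which every set of $s\le\sqrt m$ vertices spans at most $(1+\epsilon)s$ edges, where $\epsilon=18/\log m$.*

**The instance.** Let $m$ be large in terms of $\lambda$ and $\delta$, and put
$$b=\lceil\lambda/4\rceil,\qquad k=\lceil m^{1/4}\rceil,\qquad t=\lceil m^{1/\delta}\rceil,\qquad M=1+12t^2.$$
Since $\lambda\ge3$, we have $2b<\lambda\le4b$.

Take $M$ disjoint copies of $\Gamma$, and replace each of their edges by a bundle of $b$ parallel edges of cost $1$. Join every vertex to a new root $r$ by $\lambda$ parallel *root edges*, of cost $k$ each. Then $G$ is $\lambda$-edge-connected and $D\le\lambda k$.

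The number of vertices is $n=1+Mm\le14\,t^{2+\delta}$. So for large $m$ we have $t\ge n^{1/2-\delta}$ and $\log m=\Omega(\delta\log n)$.

The *full solution* of a copy consists of all its bundles and the $\lambda$ root edges at one fixed vertex of the copy. It is $\lambda$-edge-connected, has $m$ terminals, and costs $2mb+\lambda k\le2\lambda m$. This proves the first item of Theorem 2.

**The Lasserre solution.** Take $Z$ from Lemma 3 with $\kappa=k/m$, $R=1$ and $K=12$. Choose a uniformly random set of $Z$ copies, and let $(x,y)$ be the incidence vector of their full solutions.

Every outcome satisfies (1). By Lemma 4, with one block per copy, $\sum_vy_v=mZ\succeq k$. So the moments are feasible for level $t$. Their cost is at most
$$2\lambda m\,\mathbb E[Z]\le2\exp(1)\lambda k\le6\lambda k.$$
This proves the second item. The third item follows from the next lemma.

**Lemma 8** *For large enough $m$, every subgraph that serves $k$ terminals costs at least $k\log m/72$.*

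**Proof.** Choose $k$ served terminals. We may assume that the subgraph $H$ is the union of $\lambda$ edge-disjoint simple paths from each of them to $r$. Let $s$ be the number of vertices of $H$ other than $r$, and let $a$ of these be incident to a root edge of $H$. Let $\ell$ be the number of bundles in the copies of $\Gamma$ from which $H$ uses an edge. Then $c(H)\ge\ell+ak$.

If $a>k/6$, then $c(H)>k^2/6$, which is enough for large $m$. So assume $a\le k/6$.

Consider a vertex of $H-r$ with no root edge in $H$. If it is a chosen terminal, then it has degree at least $\lambda>2b$, so it meets at least three used bundles. Otherwise it is an interior vertex of a simple path, so it meets at least two. Counting incidences gives $2\ell\ge2(s-a)+(k-a)$, and hence
$$\ell\ \ge\ s+k/4.$$

If $s>\sqrt m$, then $c(H)>\sqrt m$, which is again enough. Otherwise we apply Lemma 7 in each copy and get $\ell\le(1+\epsilon)s$. Thus $\epsilon s\ge k/4$, and
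$$c(H)\ \ge\ s\ \ge\ \frac{k}{4\epsilon}\ =\ \frac{k\log m}{72}.\qquad■$$

This completes the proof of Theorem 2.

**Remark:** Lemmas 1 and 8 both need a bundle size $b\ge1$ with $2b<\lambda$. No such $b$ exists for $\lambda=2$, so neither example limits the ratio for the $(k,2)$-subgraph problem itself. The matching upper bound in Corollary 1 is for density only. We do not prove an $O(\log n)$ upper bound for $k$ terminals when $\lambda\ge3$.

## A Missing Proofs

**Proof of Lemma 3.** Put $\eta=1/K$ and $z_j=R(1+Kj^2)$ for $0\le j\le t$. By Lagrange interpolation, every polynomial $P$ of degree at most $t$ satisfies
$$P(0)=\sum_{j=0}^ta_jP(z_j),\qquad\text{where}\qquad a_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}=\prod_{i\ne j}\frac{i^2+\eta}{i^2-j^2}.$$
Let $A=\sum_j|a_j|$. Taking $P=1$ shows that $A\ge1$.

We next bound $A$ from above. Since $\sum_{i\ge1}i^{-2}<2$,
$$a_0=\prod_{i=1}^t\Bigl(1+\frac{\eta}{i^2}\Bigr)\le\exp(2\eta).$$
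For $j\ge1$, the factor with $i=0$ has absolute value $\eta/j^2$. Over $1\le i\le t$ with $i\ne j$, we have $\prod|i-j|=(j-1)!\,(t-j)!$ and $\prod(i+j)=(t+j)!/(2j\cdot j!)$. Therefore
$$\prod_{1\le i\le t,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le2.$$
It follows that $|a_j|\le2\eta\exp(2\eta)/j^2$. Hence $A\le(1+4\eta)\exp(2\eta)\le\exp(6\eta)$.

Define $Z$ by
$$\Pr[Z=0]=p_0,\qquad\Pr[Z=z_j]=p_0\cdot\frac{\kappa A|a_j|}{z_j-\kappa},$$
where $p_0\in(0,1)$ makes the probabilities sum to one. This is well defined because $z_j\ge R>\kappa$. For $P$ of degree at most $t$,
$$\mathbb E\bigl[(Z-\kappa)P(Z)^2\bigr]=p_0\,\kappa\Bigl(A\sum_j|a_j|P(z_j)^2-P(0)^2\Bigr).$$
This is nonnegative by the Cauchy–Schwarz inequality. Taking $P=1$ in the same identity gives
$$\mathbb E[Z]=\kappa+p_0\kappa(A^2-1)\le\kappa A^2\le\kappa\exp(12/K).\qquad■$$

**Proof of Lemma 7.** Let $\Gamma$ be the union, as a multigraph, of two independent uniformly random Hamilton cycles on $m$ vertices. It has $2m$ edges. Each cycle crosses every cut at least twice, so $\Gamma$ is 4-edge-connected.

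Fix $j\le m/2$ distinct pairs of vertices. A Hamilton cycle can contain all of them only if they form vertex-disjoint paths, say $p\le j$ paths. In that case the probability is $2^p(m-j-1)!/(m-1)!$, which is at most $(4/m)^j$.

Now fix a set of $s\le\sqrt m$ vertices and put $\ell=\lfloor(1+\epsilon)s\rfloor+1$. Between them, the two cycles have at most $s^2$ potential edges inside the set. Since $s\le\ell\le m/2$, the probability that at least $\ell$ of these are present is at most
$$\binom{s^2}{\ell}\Bigl(\frac4m\Bigr)^{\ell}\le\Bigl(\frac{11s}{m}\Bigr)^{\ell}.$$

There are at most $(\exp(1)\,m/s)^s$ sets of size $s$. For large $m$ we have $11s/m\le m^{-1/3}$, and also $\ell-s\ge\epsilon s$. So the probability that some set of size $s$ violates the lemma is at most
$$30^s\Bigl(\frac{11s}{m}\Bigr)^{\ell-s}\le30^s\,m^{-\epsilon s/3}=\Bigl(\frac{30}{64}\Bigr)^s.$$
These bounds sum over $s\ge1$ to $30/34<1$. Hence some choice of the two cycles has the required property. ■
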